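\documentclass[preprint,12pt,3p]{elsarticle}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{question}{\em Question}
\newtheorem{proposition}{\em Proposition}
\newtheorem{problem}{\em Problem}
\newtheorem{theorem}{\em Theorem}
\newtheorem{lemma}{\em Lemma}
\newtheorem{remark}{\em Remark}
\newtheorem{corollary}{\em Corollary}

\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\begin{frontmatter}

\title{Assigning tasks to time slots at random:\\ disjoint matchings parameterized by $2\nu-\tau$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scheduling as many two-agent tasks as possible in $k$ time slots amounts to finding a maximum $k$-edge-colorable subgraph of a simple graph. The vertex cover number $\tau$ of a graph lies between its matching number $\nu$ and $2\nu$. We study the problem with respect to $\rho=2\nu-\tau$, which is at most $\nu$ and at most the independence number $\alpha$. Our main result is that sending every task to a uniformly random slot, and then taking a maximum matching in each slot, gives an optimal schedule with probability at least $k^{-64k^2\alpha}$, however large the graph is. For fixed $k$ and a given upper bound $r$ on $\rho$, we deduce a randomized algorithm running in time $2^{O(r)}n^{O(1)}$. For $k=2$, no exponent $o(r)$ is possible under the randomized Exponential Time Hypothesis. For fixed $k$ we also obtain a kernel with $O(r^2)$ vertices, again with $r$ given, and a deterministic algorithm that needs no bound and runs in time $(\rho+2)^{O(\rho)}+n^{O(1)}$. In contrast, the problem with two slots is NP-hard on graphs with $\tau=\nu$.
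\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ agents have to perform a set of tasks, each requiring a prescribed pair of agents. There are $k$ time slots, and an agent can work on one task per slot. Viewing agents as vertices and tasks as edges of a graph $G=(V,E)$, we look for $k$ disjoint matchings of largest total size. This is NP-hard already for $k=2$ \cite{Holyer}.

Aloisio and Mkrtchyan \cite{AM} classified the case $k=2$ with respect to many graph parameters. They proved fixed-parameter tractability for the matching number $\nu$, the vertex cover number $\tau$, and the differences $|V|-\nu$ and $|V|-\delta$, where $\delta$ is the minimum degree. Starting from the inequalities $\nu\le\tau\le2\nu$, they asked about the parameter $\tau-\nu$. We ask about the other end of this interval.

\begin{question}\label{q:main}
Is the problem fixed-parameter tractable with respect to $\rho(G)=2\nu(G)-\tau(G)$?
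\end{question}

The parameter $\rho$ is bounded by each of the four tractable parameters above. It is also bounded by the independence number $\alpha$, which is not treated in \cite{AM}. Graphs with $\rho\le2$ therefore include all complements of triangle-free graphs, and they have unbounded treewidth and cliquewidth.

We answer Question~\ref{q:main} positively for every fixed $k$. After a preprocessing step that bounds $\alpha$ in terms of $\rho$, it suffices to assign the tasks to slots at random and to solve each slot separately. A particular optimal schedule with $\ell$ tasks survives this experiment with probability only $k^{-\ell}$. We show that \emph{some} optimal schedule survives with a probability bounded below in terms of $k$ and $\alpha$ alone.

Section~\ref{sec:def} fixes the notation and lists the results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:aux} contains the tools. Random assignment and the lower bounds are treated in Section~\ref{sec:first}, and the kernel and the deterministic algorithm in Section~\ref{sec:det}. Open questions are collected in Section~\ref{sec:conc}.

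\section{Problem definition}
\label{sec:def}

Graphs are finite, simple and unweighted, $n=|V|$, and $k\ge2$. We write $\poly$ for a polynomial in $n$ and $k$ of absolute constant degree. For a set $F$ of edges, $V(F)$ is the set of their ends, and $G-F$ is obtained by deleting these edges and keeping all vertices. The number of components of odd order of $G$ is $o(G)$.

A \emph{schedule} is a tuple $(M_1,\dots,M_k)$ of pairwise disjoint matchings. We write $M$ for their union, call $|M|$ the \emph{size} of the schedule, and say that the edges of $M_i$ have \emph{color} $i$. The maximum size of a schedule is $\nu_k(G)$.

\begin{problem}\label{prob:main}
(Maximum $k$-edge-colorable subgraph) On input $G$ and $k$, output a schedule of size $\nu_k(G)$. In the decision version, an integer $\ell$ is also given, and one asks whether $\nu_k(G)\ge\ell$.
\end{problem}

\paragraph{The parameter}
Since $\alpha+\tau=n$, we have
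\begin{equation}\label{eq:rho}
\rho(G)=\alpha(G)-\bigl(n-2\nu(G)\bigr).
\end{equation}
Consequently
\[
0\le\rho\le\nu\le\tau\qquad\text{and}\qquad\rho\le\alpha\le\min\{n-\nu,\;n-\delta\}.
\]
A disjoint union of cliques of odd order has $\rho=0$, while $\alpha$ and $\nu$ can both be large.

Both $\alpha$ and $\rho$ are NP-hard to compute. We must therefore distinguish algorithms that are supplied with a valid upper bound on the parameter from algorithms that receive only $G$ and $k$. We prove the following (see also Table~\ref{tab:1}).

\begin{itemize}
\item A random assignment of tasks to slots contains an optimal schedule with probability at least $k^{-64k^2\alpha}$. The exponent is best possible up to a factor $O(\log k)$.
\item Given an upper bound on $\rho$, the problem has a randomized algorithm that is single-exponential in this bound for fixed $k$. It also has a kernel that is polynomial in $k$ and this bound.
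\item Without any given bound, the problem is fixed-parameter tractable with respect to $k+\rho$ by a deterministic algorithm.
\end{itemize}

\begin{table}[t]
\caption{Results on the maximum $k$-edge-colorable subgraph problem.}\label{tab:1}
\footnotesize
\begin{tabularx}{\textwidth}{|l|l|X|}
\hline
\textbf{Result}&\textbf{Assumption}&\textbf{Conclusion}\\ \hline
Proposition~\ref{prop:konig}&$k=2$, $\tau=\nu$&NP-hard\\ \hline
Theorem~\ref{thm:random}&none&random assignment succeeds with probability at least $k^{-64k^2\alpha}$\\ \hline
Corollary~\ref{cor:random}&$r\ge\rho$ is given&randomized time $k^{O(k^3r)}\cdot\poly$\\ \hline
Proposition~\ref{prop:tight}&$k=2$, randomized ETH&no time $2^{o(r)}\cdot\poly$\\ \hline
Theorem~\ref{thm:kernel}&$r\ge\rho$ is given&kernel with $O(k^5r^2)$ vertices\\ \hline
Theorem~\ref{thm:det}&none&deterministic time $(k+\rho)^{O(k^3\rho)}+\poly$\\ \hline
\end{tabularx}
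\end{table}

\section{Motivation and related work}
\label{sec:related}

In scheduling terms, $\alpha\le a$ means that among any $a+1$ agents some two share a task. The graph may still have bridges, small separators and vertices of low degree. The independence number also sits in a gap of the classification in \cite{AM}. We have $n-2\nu\le\alpha\le n-\delta$, and for $k=2$ that paper shows paraNP-hardness for $n-2\nu$ and gives an algorithm with running time $2^{O((n-\delta)^2)}\cdot\poly$.

\paragraph{Edge coloring related work}
Agrawal, Kundu, Sahu, Saurabh and Tale \cite{Agrawal} proved that Problem~\ref{prob:main} is fixed-parameter tractable with respect to $\tau$ even for unbounded $k$. They also gave algorithms that are single-exponential in $\ell$, and kernels with $O(k\tau)$ and $O(k(\ell-\nu))$ vertices. Gr\"uttemeier, Komusiewicz and Morawietz \cite{GKM} gave kernels for the distance to graphs of low degree. For fixed $k$, the parameters in these papers grow with $n$ on dense graphs, for example on complete graphs with $\ell=\nu_k(G)$. Mkrtchyan \cite{Mkrtchyan} showed that restricting the colors allowed at each vertex makes the case $k=2$ NP-hard on bipartite graphs.

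Coloring the edges at random before computing matchings is not a new idea. It appears in \cite{Agrawal} and in the work of Fomin, Golovach, Jaffke, Philip and Sagunov on diverse matchings \cite{Diverse}. There the parameter directly bounds the number of edges that must receive the right color. Our contribution is to show that $O(k^2\alpha)$ such edges suffice, although the solution can be arbitrarily large.

\paragraph{Independence number related work}
The closest work is that of Fomin, Golovach, Jedli\v{c}kov\'a, Kratochv\'{\i}l, Sagunov and Simonov \cite{FGJKSS}. They proved that Hamiltonicity, path cover and largest subdivisions of a fixed graph are fixed-parameter tractable with respect to $\alpha$, with a doubly exponential bound. Their theorem does not control the parity of cycles, which is the source of difficulty for $k=2$, and for $k\ge3$ a schedule is in general not a subdivision of a small graph. We borrow three ideas from them: splitting along small separators, discarding surplus cliques, and trying increasing values of the unknown parameter. El Maalouly, Steiner and Wulf \cite{ESW} used the parameter $\alpha$ for the exact matching problem. We know of no earlier study of Problem~\ref{prob:main} with respect to $\alpha$ or $\rho$.

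\section{Some auxiliary results}
\label{sec:aux}

We use the classical theorems of Menger, K\H{o}nig, Dirac and Tur\'an, and the Tutte--Berge formula
\[
n-2\nu(G)=\max_{S\subseteq V}\bigl(o(G-S)-|S|\bigr).
\]
A set $S$ attaining the maximum is a \emph{barrier}. Barriers, maximum matchings and minimum-cost perfect matchings can be found in polynomial time \cite{LP}. We also need the following theorem.

\begin{theorem}[Kotzig \cite{Kotzig}, see also \cite{LP}]\label{thm:kotzig}
If a nonempty graph has exactly one perfect matching, then this matching contains a bridge of the graph.
\end{theorem}

\begin{lemma}\label{lem:turan}
Let $a\ge1$ and $\alpha(G)\le a$, and let $F\subseteq E$ contain at most $d$ edges at each vertex.
\begin{enumerate}
\item[(a)] $\alpha(G-F)\le(d+1)a$.
\item[(b)] If $s\ge2(d+1)a$, then every set of $s$ vertices spans at least $s^2/(4a)$ edges of $G-F$.
\end{enumerate}
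\end{lemma}

\begin{proof}
An independent set of $G-F$ induces in $G$ a graph of maximum degree at most $d$. It is thus a union of $d+1$ independent sets of $G$, which gives (a). By Tur\'an's theorem, $s$ vertices span at least $s^2/(2a)-s/2$ edges of $G$. At most $ds/2$ of them lie in $F$, and $(d+1)s/2\le s^2/(4a)$. This gives (b).
\end{proof}

The next lemma is behind all our exchange arguments. The pairs in it need not be edges.

\begin{lemma}\label{lem:pairs}
Let $b\ge1$, and let $\mathcal P$ be a family of at least $2b$ disjoint pairs of vertices of a graph $H$, with union $W$. If $\alpha(H[W])\le b$, then some nonempty subfamily of $\mathcal P$ has a union that induces a subgraph of $H$ with a perfect matching.
\end{lemma}

\begin{proof}
We first show by induction that if a graph $J$ has a unique perfect matching, with $m\ge1$ edges, then $m\le2\alpha(J)-1$. This is clear for $m=1$. For $m\ge2$, take a bridge $uv$ in the matching, by Theorem~\ref{thm:kotzig}. Partition $V(J)\setminus\{u,v\}$ into $U$ and $U'$ so that $uv$ is the only edge between $U\cup\{u\}$ and $U'\cup\{v\}$. Both $J[U]$ and $J[U']$ have unique perfect matchings. If both sets are nonempty, then
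\[
m\le(2\alpha(J[U])-1)+(2\alpha(J[U'])-1)+1\le2\alpha(J)-1.
\]
If, say, $U'$ is empty, then $m\le2\alpha(J[U])\le2\alpha(J)-2$, because $v$ has no neighbor in $U$.

Now let $J$ be obtained from $H[W]$ by making every pair of $\mathcal P$ adjacent. As $\alpha(J)\le b$ and $|\mathcal P|\ge2b$, the graph $J$ has a perfect matching $N\ne\mathcal P$. The edges of $N\setminus\mathcal P$ belong to $H$, and they cover exactly the union of $\mathcal P\setminus N$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $H$ be a graph, let $N$ be a matching on $V(H)$ whose edges need not belong to $H$, and let $F$ be a set of pairs disjoint from $E(H)$. In polynomial time one can find a matching $N'$ with
\[
V(N')=V(N)\qquad\text{and}\qquad N\setminus F\subseteq N'\subseteq N\cup E(H),
\]
such that $|N'\cap F|<2b$ for every integer $b\ge1$ with $\alpha(H[V(N\cap F)])\le b$.
\end{lemma}

\begin{proof}
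Put $W=V(N\cap F)$, and add the edges of $N\cap F$ to $H[W]$. In the resulting graph, compute a perfect matching $L$ with the fewest edges in $F$. Let $N'=(N\setminus F)\cup L$. If $|L\cap F|\ge2b$, then Lemma~\ref{lem:pairs} lets us replace a nonempty subset of $L\cap F$ by edges of $H$, contrary to the choice of $L$.
\end{proof}

The last tool is a form of the expansion lemma \cite{FPTbook}, which is also used in \cite{Agrawal}.

\begin{lemma}\label{lem:expansion}
Given a bipartite graph with sides $X,Z$ and matching number $\mu$, one can find in polynomial time sets $Y\subseteq X$ and $Z_0\subseteq Z$, and distinct vertices $z(y,i)\in Z\setminus Z_0$ for $y\in Y$ and $1\le i\le k$, such that:
\begin{itemize}
\item each $z(y,i)$ is adjacent to $y$;
\item all neighbors of $X\setminus Y$ lie in $Z_0$;
\item $k|Y|+|Z_0|\le k\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Replace each vertex of $X$ by $k$ copies with the same neighbors, and compute a maximum matching and a minimum vertex cover $C$ of the new graph. The original graph has a cover of size $\mu$, so $|C|\le k\mu$. If one copy of a vertex is outside $C$, then all its neighbors are in $C$, and by minimality no copy of that vertex is in $C$. Let $Y$ consist of the vertices whose copies are in $C$, and let $Z_0=C\cap Z$. By K\H{o}nig's theorem, each vertex of $C$ is matched to a vertex outside $C$. Take for $z(y,i)$ the partner of the $i$th copy of $y$.
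\end{proof}

\section{First part of the results: hardness and random assignment}
\label{sec:first}

We begin with the lower end of the interval $\nu\le\tau\le2\nu$. A simple padding argument shows that, unless $\mathrm{P}=\mathrm{NP}$, the question about $\tau-\nu$ raised in \cite{AM} has a negative answer.

\begin{proposition}\label{prop:konig}
Computing $\nu_2$ is NP-hard on graphs with $\tau=\nu$.
\end{proposition}

\begin{proof}
For each vertex $v$ of a graph $G$, add a new path $v_1v_2v_3v_4v_5$ and the edge $vv_3$. Call the result $G'$. The edges $vv_3,v_1v_2,v_4v_5$ form a matching of size $3n$, and the vertices $v,v_2,v_4$ form a vertex cover of size $3n$. Hence $\tau(G')=\nu(G')$. A schedule with two colors omits an edge at each $v_3$, so $\nu_2(G')\le\nu_2(G)+4n$. Coloring the new paths shows that equality holds.
\end{proof}

At the upper end of the interval, the parameter $\rho$ can be traded for the independence number.

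\begin{theorem}\label{thm:reduce}
Given $G$ and $k$, one can find in polynomial time a possibly empty induced subgraph $G'$ and an integer $c$ such that
\[
\alpha(G')\le(k+1)\rho(G)\qquad\text{and}\qquad\nu_k(G)=\nu_k(G')+c.
\]
Every schedule of $G'$ extends in polynomial time to a schedule of $G$ with $c$ more edges.
\end{theorem}

\begin{proof}
Compute a barrier $A$. Let $\mathcal D$ be the set of components of $G-A$ that are cliques of odd order, and let $\mathcal C$ be the set of the other components. The independence numbers of all these components sum to at most $\alpha(G)$, and every odd component in $\mathcal C$ has independence number at least two. Hence \eqref{eq:rho} gives
\begin{equation}\label{eq:barrier}
\rho(G)=\alpha(G)-o(G-A)+|A|\ge|A|+\frac12\sum_{K\in\mathcal C}\alpha(K).
\end{equation}
Apply Lemma~\ref{lem:expansion} to the bipartite graph with sides $A$ and $\mathcal D$, where a vertex is joined to the cliques in which it has a neighbor. We obtain $Y\subseteq A$, $\mathcal D_0\subseteq\mathcal D$ and cliques $z(y,i)$, with $|\mathcal D_0|\le k|A|$. Form $G'$ by deleting $Y$ and all cliques of $\mathcal D\setminus\mathcal D_0$. By \eqref{eq:barrier},
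\[
\alpha(G')\le|A|+|\mathcal D_0|+\sum_{K\in\mathcal C}\alpha(K)\le(k+1)\rho(G).
\]

Put $c=k|Y|+\sum_{K\in\mathcal D\setminus\mathcal D_0}\nu_k(K)$. Every edge outside $G'$ meets $Y$ or lies inside a deleted clique, so $\nu_k(G)\le\nu_k(G')+c$.

It remains to construct a schedule of size $c$ on the deleted vertices. A clique of odd order $q$ decomposes into $q$ maximum matchings, by coloring $xy$ with $x+y$ modulo $q$. Any $\min\{k,q\}$ of these form a maximum schedule of the clique. Use such a schedule in each deleted clique. Every color misses a vertex of the clique, so in $z(y,i)$ we can permute the vertices so that color $i$ misses a neighbor $w$ of $y$. Give $yw$ color $i$. As the cliques $z(y,i)$ are distinct, this adds $k|Y|$ edges without conflicts.
\end{proof}

We come to the main result. Its proof uses the standard device of exposing a random graph in several rounds. Each round halves our bound on the number of edges that are still needed from a fixed schedule. The union bound in a round ranges only over the ends of those edges, which is why $n$ does not appear.

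\begin{theorem}\label{thm:random}
Let $a\ge1$ be an integer with $\alpha(G)\le a$, and let $(M_1,\dots,M_k)$ be any schedule of $G$. Give each edge of $G$ a color from $\{1,\dots,k\}$, uniformly and independently. With probability at least $k^{-64k^2a}$, for every $i$ the edges of random color $i$ contain a matching with vertex set exactly $V(M_i)$.
\end{theorem}

\begin{proof}
First reveal the colors of the edges of $H=G-M$, and let $H_i$ be the spanning subgraph of $H$ formed by the edges of color $i$. Call $i$ \emph{good} if there is a matching $N_i\subseteq M_i\cup E(H_i)$ with
\[
V(N_i)=V(M_i)\qquad\text{and}\qquad|N_i\cap M_i|<64ka.
\]
We claim that each $i$ is good with probability at least $1-1/(2k)$.

For $j\ge0$, put
\[
s_j=2^{j+5}ka,\qquad p_j=\frac{1}{2^{j+1}k},
\]
and choose $t\ge0$ with $4s_t>n$. Let $R_t,\dots,R_0$ be independent random spanning subgraphs of $H$, where $R_j$ contains each edge independently with probability $p_j$. Their union contains each edge independently with probability at most $\sum_jp_j\le1/k$. Being good is preserved when edges are added to $H_i$, so it suffices to prove the claim with this union in place of $H_i$.

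Start with $N=M_i$, and perform rounds $j=t,t-1,\dots,0$. Before round $j$, the matching $N$ will satisfy $V(N)=V(M_i)$ and $|N\cap M_i|<4s_j$, and it will depend only on the graphs revealed in earlier rounds. Thus $W=V(N\cap M_i)$ has fewer than $8s_j$ vertices and is independent of $R_j$. Now reveal $R_j$.

Since $s_j\ge2(k+1)a$, Lemma~\ref{lem:turan}(b) shows that every set of $s_j$ vertices spans at least $s_j^2/(4a)$ edges of $H$. As $p_js_j=16a$, such a set is independent in $R_j$ with probability at most
\[
\exp\bigl(-p_js_j^2/(4a)\bigr)=e^{-4s_j}.
\]
Therefore
\[
\Pr\bigl[\alpha(R_j[W])\ge s_j\bigr]\le\binom{8s_j}{s_j}e^{-4s_j}\le(8e^{-3})^{s_j}\le2^{-s_j}.
\]
If this event occurs, the process fails. Otherwise, apply Lemma~\ref{lem:exchange} to the graph $R_j$ and the matching $N$, with $F=M_i$ and $b=s_j$. The new matching $N$ has the same vertex set and satisfies $|N\cap M_i|<2s_j$. For $j\ge1$ this bound equals $4s_{j-1}$, as the next round requires, and for $j=0$ it equals $64ka$. The total probability of failure is at most $\sum_j2^{-s_j}\le2^{1-32k}\le1/(2k)$. This proves the claim.

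With probability at least $1/2$, all $k$ colors are good. In that case, fix matchings $N_1,\dots,N_k$ witnessing this, and only then reveal the colors on $M$. The sets $N_i\cap M_i$ are disjoint and have at most $64k^2a-k$ edges in total. So with conditional probability at least $k^{k-64k^2a}$, every edge of $N_i\cap M_i$ receives color $i$, for all $i$. Then each $N_i$ lies entirely in color $i$. Since $k^k\ge2$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:random}
Given $G$, $k$ and an integer $a\ge1$, a randomized algorithm outputs in time $k^{64k^2a}\cdot\poly$ a schedule that, if $\alpha(G)\le a$, is maximum with probability at least $1-1/e$. Given instead an integer $r\ge1$ with $\rho(G)\le r$, the same holds in time $k^{64k^2(k+1)r}\cdot\poly$.
\end{corollary}

\begin{proof}
Color the edges at random and compute a maximum matching in each color. Repeat this $k^{64k^2a}$ times and return the best schedule. Theorem~\ref{thm:random}, applied to a maximum schedule, gives the first statement. For the second, apply Theorem~\ref{thm:reduce} and take $a=(k+1)r$.
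\end{proof}

\begin{remark}
In Theorem~\ref{thm:random}, every agent keeps exactly the same busy slots. Hence the first statement of Corollary~\ref{cor:random} also holds when each agent is available only in a prescribed set of slots, as in \cite{Mkrtchyan}: in color $i$, match only agents available in slot $i$. Weights on tasks cannot be handled in this way, since weights $0$ and $1$ on a complete graph encode an arbitrary instance.
\end{remark}

We did not optimize the constant $64$. The order of the exponent, however, is close to the truth.

\begin{proposition}\label{prop:tight}
\begin{enumerate}
\item[(a)] For all $k\ge2$ and $a\ge1$, there is a graph with independence number $a$ on which the random coloring contains a maximum schedule with probability $e^{-\Omega(k^2a)}$.
\item[(b)] Under the randomized Exponential Time Hypothesis, no bounded-error algorithm computes $\nu_2(G)$ in time $2^{o(r)}\cdot\poly$ when given $r\ge\alpha(G)$. The same therefore holds when it is given $r\ge\rho(G)$.
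\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $k=2$, take $a$ disjoint triangles. The probability is $(3/4)^a$. For $k\ge3$, take $a$ disjoint copies of $K_k$. This graph is $k$-edge-colorable, so the random coloring has to be proper. In one copy, the $j$ edges from the $(j+1)$st vertex to the earlier vertices receive distinct colors with probability at most $\exp(-\binom j2/k)$. These edge sets are disjoint, so the overall probability is at most $\exp(-a\binom k3/k)$.

(b) Holyer's reduction \cite{Holyer} turns a 3-CNF formula into a cubic graph of linear size that is 3-edge-colorable exactly when the formula is satisfiable. A cubic graph is 3-edge-colorable exactly when $\nu_2=n$. Take $r=n$ and apply the Sparsification Lemma \cite{IPZ}.
\end{proof}

\section{A kernel and a deterministic algorithm}
\label{sec:det}

The algorithm of Corollary~\ref{cor:random} needs the given bound in order to know when to stop. We now construct a small relaxation of the instance. It serves as a kernel when a bound is given, and as a certificate of optimality when none is.

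\subsection{Every schedule can be repaired with few cancellations}

\begin{theorem}\label{thm:repair}
Let $a\ge1$ be an integer with $\alpha(G)\le a$. For every schedule $(P_1,\dots,P_k)$ there is a maximum schedule $(M_1,\dots,M_k)$ with
\[
\sum_{i=1}^k|P_i\setminus M_i|<8k(2k+1)a.
\]
\end{theorem}

\begin{proof}
Put $b=(2k+1)a$ and $P=\bigcup_iP_i$. Among the maximum schedules, choose one maximizing
\[
\Phi=\sum_{i=1}^k\bigl(|M_i\cap P_i|-|M_i\cap(P\setminus P_i)|\bigr).
\]
By Lemma~\ref{lem:turan}(a), the graph $H=G-(P\cup M)$ has $\alpha(H)\le b$. Fix $i$. We have
\begin{equation}\label{eq:wrong}
|M_i\cap(P\setminus P_i)|<2b,
\end{equation}
since otherwise Lemma~\ref{lem:exchange}, with $N=M_i$ and $F=P\setminus P_i$, would increase $\Phi$.

Let $Q=P_i\setminus M$ and $uv\in Q$. The schedule is maximum, so $M_i$ covers $u$ or $v$. No edge of $M_i$ at $u$ or $v$ belongs to $P_i$. If $M_i$ covered only one of the two vertices, replacing the covering edge by $uv$ would increase $\Phi$. Thus $uv$ is the middle edge of a path $u'uvv'$ with $u'u,vv'\in M_i$.

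Two such paths meet only if they share an edge of $M_i$, and each edge of $M_i$ meets at most two edges of $Q$. Each path therefore meets at most two others, and we can select at least $|Q|/3$ vertex-disjoint ones. Suppose that $|Q|\ge6b$. By Lemma~\ref{lem:pairs}, there is a nonempty set of selected paths whose ends are exactly the vertices of a matching $L\subseteq E(H)$. For each of these paths, replace $u'u$ and $vv'$ in $M_i$ by $uv$, and then add $L$ to $M_i$. The result is a schedule of the same size with larger $\Phi$, a contradiction. Hence $|P_i\setminus M|<6b$.

Every edge of $P_i\setminus M_i$ lies in $P_i\setminus M$ or is counted in \eqref{eq:wrong} for another color. The total is thus less than $6kb+2kb$.
\end{proof}

\begin{corollary}\label{cor:xp}
A maximum schedule of a nonempty graph $G$ can be found deterministically in time $(kn)^{O(k^2\alpha(G))}$, without a given bound on $\alpha(G)$.
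\end{corollary}

\begin{proof}
Compute $a=\alpha(G)$ by trying vertex sets of increasing size. Greedily build a schedule $(P_1,\dots,P_k)$ to which no edge can be added. The vertices missed by $P_i$ are independent in $G-P$, so there are at most $(k+1)a$ of them. Every matching thus has at most $|P_i|+(k+1)a/2$ edges. By Theorem~\ref{thm:repair}, some maximum schedule satisfies $\sum_i|M_i\triangle P_i|\le17k(2k+1)a$. Try all sets of at most this many pairs consisting of an edge and a color.
\end{proof}

\subsection{A kernel with quadratically many vertices for fixed $k$}

The following closure rule is in the spirit of the Bondy--Chv\'atal closure \cite{BC} and the Chv\'atal--Erd\H{o}s condition \cite{CE} for Hamiltonian cycles.

\begin{lemma}\label{lem:closure}
Let $a\ge1$ be an integer, and let $u,v$ be nonadjacent vertices of $G$ joined by $4k^2a$ internally disjoint paths. There is a polynomial-time procedure that turns every schedule of $G+uv$ into a schedule of $G$. If $\alpha(G)\le a$, the size does not decrease.
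\end{lemma}

\begin{proof}
We may assume that $uv\in M_1$. Find the paths, and let $F$ be the set of their edges that meet neither $u$ nor $v$. At most two edges of $F$ meet any vertex. For $i=2,\dots,k$ in turn, replace $M_i$ by the matching given by Lemma~\ref{lem:exchange} for $N=M_i$ and $H=G-(F\cup M)$, where $M$ refers to the current schedule. The matchings remain disjoint. Finally, put $G_1=G-(M_2\cup\dots\cup M_k)$ and replace $M_1$ by a maximum matching of $G_1$.

Assume that $\alpha(G)\le a$. The sizes of $M_2,\dots,M_k$ have not changed, and the original $M_1$ is a matching of $G_1+uv$. It suffices to prove that $\nu(G_1+uv)=\nu(G_1)$.

Each graph $H$ used above has $\alpha(H)\le(k+3)a$ by Lemma~\ref{lem:turan}(a). So for $i\ge2$, the new $M_i$ has at most $2(k+3)a-1$ edges in $F$. Together with its edges at $u$ and $v$, it has at most $(2k+7)a$ edges on the paths. The number of paths contained in $G_1$ is therefore at least
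\[
4k^2a-(k-1)(2k+7)a=(2k^2-5k+7)a>ka.
\]
Let $S$ be a barrier of $G_1$. Then $|S|\le o(G_1-S)\le\alpha(G_1)\le ka$. Hence either $S$ contains $u$ or $v$, or these vertices lie in one component of $G_1-S$. In both cases $o((G_1+uv)-S)=o(G_1-S)$, and the Tutte--Berge formula gives $\nu(G_1+uv)\le\nu(G_1)$.
\end{proof}

In the next lemma, only the size guarantee in (c) requires $a$ to be a valid bound.

\begin{lemma}\label{lem:relax}
Given a nonempty graph $G$ and integers $k\ge2$ and $a\ge1$, one can construct in polynomial time a graph $G^*$ and an integer $c$ such that:
\begin{enumerate}
\item[(a)] $\alpha(G^*)\le\alpha(G)$ and $|V(G^*)|\le11k^3a\,\alpha(G)$;
\item[(b)] $\nu_k(G)\le\nu_k(G^*)+c$;
\item[(c)] a polynomial-time procedure turns every schedule of $G^*$, of size $\ell$ say, into a schedule of $G$, whose size is at least $\ell+c$ if $\alpha(G)\le a$.
\end{enumerate}
\end{lemma}

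\begin{proof}
Put $h=4k^2a$.

\emph{Step 1: closure.} While two nonadjacent vertices are joined by $h$ internally disjoint paths, add an edge between them. Let $G^+$ be the final graph. By Menger's theorem, any two nonadjacent vertices of $G^+$ are separated by fewer than $h$ other vertices. Adding edges does not increase the independence number. So, applying Lemma~\ref{lem:closure} to the added edges in reverse order, we can turn a schedule of $G^+$ into one of $G$, without loss if $\alpha(G)\le a$.

\emph{Step 2: splitting into cliques.} Start with $X=\emptyset$. While a component $K$ of $G^+-X$ contains two nonadjacent vertices, separate them in $K$ by fewer than $h$ vertices, and add the separator to $X$. Every step increases the number of components. At the end, the components of $G^+-X$ are cliques $R_1,\dots,R_t$, with $t\le\alpha(G)$ and $|X|\le ht$.

\emph{Step 3: counting attachments.} Let $N_j$ be a maximum matching among the edges of $G^+$ between $X$ and $R_j$, and put $X_j=V(N_j)\cap X$. We claim that every nonempty $I\subseteq\{1,\dots,t\}$ satisfies
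\begin{equation}\label{eq:attach}
\sum_{j\in I}|X_j|\le\Bigl|\bigcup_{j\in I}X_j\Bigr|+h(|I|-1).
\end{equation}
(Counts of this kind are familiar from sparse connectivity certificates of hypergraphs \cite{CX}.) We use induction on $|I|$, the case $|I|=1$ being trivial.

Take distinct $p,q\in I$, vertices $u\in R_p$ and $v\in R_q$, and a set $S$ of fewer than $h$ other vertices separating them in $G^+$. Let $C$ be the component of $G^+-S$ containing $u$. Let $I_1$ consist of those $j\in I$ for which $R_j$ meets $C$, and let $I_2=I\setminus I_1$. For $j\in I_1$ we have $R_j\setminus S\subseteq V(C)$, since $R_j$ is a clique. In particular, $p\in I_1$ and $q\in I_2$.

Consider a vertex $x$ common to $\bigcup_{j\in I_1}X_j$ and $\bigcup_{j\in I_2}X_j$. Choose $j\in I_1$, $j'\in I_2$ and a path $wxw'$ with $wx\in N_j$ and $xw'\in N_{j'}$. This path meets $S$, since otherwise $w$, and hence $w'$, would lie in $C$. The paths chosen for distinct vertices $x$ are disjoint, because the $N_j$ are matchings. So the two unions have fewer than $h$ common vertices. Adding the inequalities for $I_1$ and $I_2$ proves \eqref{eq:attach}. In particular,
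\[
\sum_{j=1}^t|N_j|\le|X|+h(t-1)\le2ht.
\]

\emph{Step 4: shrinking the cliques.} For each $j$, apply Lemma~\ref{lem:expansion} to the edges of $G^+$ between $X$ and $R_j$. We obtain $Y_j\subseteq X$, $Z_j\subseteq R_j$ and vertices $z_j(y,i)$. Let $B_j$ consist of $Z_j$ and all the $z_j(y,i)$, so that $|B_j|\le k|N_j|$. While at least $2k+2$ vertices of $R_j\setminus B_j$ remain, delete two of them. Let $G^*$ be the resulting induced subgraph of $G^+$, and let $c$ be $k$ times the total number of deleted pairs. Then $\alpha(G^*)\le\alpha(G)$ and
\[
|V(G^*)|\le ht+2kht+(2k+1)t=(2k+1)(h+1)t\le11k^3a\,\alpha(G).
\]
This proves (a).

\emph{Step 5: transferring schedules.} Take a schedule in either of $G^+$ and $G^*$. We transfer it to the other graph by treating, one at a time, the cliques $R_j$ that were shrunk.

Uncolor all edges inside the clique. For every $y\in Y_j$ and every $i$, replace the edge of color $i$ from $y$ into the clique, if there is one, by $y\,z_j(y,i)$. No conflict arises: the vertices $z_j(y,i)$ are distinct and lie outside $Z_j$, whereas all edges from $X\setminus Y_j$ into the clique end in $Z_j$. The edges of color $i$ from $X$ into the clique are as numerous as before, and they now end in a set $S_i\subseteq B_j$.

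Let $R$ be the version of the clique in the target graph. We refill it with colors $i=1,\dots,k$ in turn. The set $R\setminus S_i$ has $q\ge2k$ vertices. Its uncolored edges form a graph of minimum degree at least $q-k\ge q/2$, which is Hamiltonian by Dirac's theorem. A maximum matching of this graph thus has $\lfloor(|R|-|S_i|)/2\rfloor$ edges, and we give them color $i$.

Before the transfer, color $i$ had at most $\lfloor(|R'|-|S_i|)/2\rfloor$ edges inside the other version $R'$ of the clique. As $|R|-|R'|$ is even, the transfer from $G^+$ to $G^*$ loses at most $c$ edges in total, and the transfer from $G^*$ to $G^+$ gains at least $c$. The first fact gives (b), since $\nu_k(G)\le\nu_k(G^+)$. The second, together with Step 1, gives (c).
\end{proof}

\begin{theorem}\label{thm:kernel}
Given an instance $(G,k,\ell)$ and an integer $a\ge1$ with $\alpha(G)\le a$, one can compute in polynomial time an equivalent instance with the same $k$ and at most $11k^3a^2$ vertices. Given instead an integer $r\ge1$ with $\rho(G)\le r$, one can compute such an instance with at most $11k^3(k+1)^2r^2$ vertices.
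\end{theorem}

\begin{proof}
An empty graph needs no reduction. Otherwise, if $\alpha(G)\le a$, parts (b) and (c) of Lemma~\ref{lem:relax} give $\nu_k(G)=\nu_k(G^*)+c$, so we output $(G^*,k,\ell-c)$. For the second statement, first apply Theorem~\ref{thm:reduce}, and take $a=(k+1)r$.
\end{proof}

\subsection{An FPT algorithm that needs no bound on the parameter}

\begin{theorem}\label{thm:det}
Given only $G$ and $k$, a maximum schedule can be found deterministically in time $(k+\alpha)^{O(k^2\alpha)}+\poly$, and also in time $(k+\rho)^{O(k^3\rho)}+\poly$, where $\alpha=\alpha(G)$ and $\rho=\rho(G)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduce}, it suffices to prove the first bound, and we may assume that $G$ is nonempty. For $a=1,2,\dots$, construct $G^*$ and $c$ by Lemma~\ref{lem:relax}. Find a maximum schedule of $G^*$ by Corollary~\ref{cor:xp}, and turn it into a schedule of $G$ by Lemma~\ref{lem:relax}(c). Stop if the result has size at least $\nu_k(G^*)+c$.

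By Lemma~\ref{lem:relax}(b), a schedule passing this test is maximum, whether or not $a\ge\alpha$. By Lemma~\ref{lem:relax}(c), the test is passed at the latest when $a=\alpha$. So there are at most $\alpha$ iterations. In each of them, $G^*$ has at most $11k^3\alpha^2$ vertices and independence number at most $\alpha$. The calls to Corollary~\ref{cor:xp} thus take time $(k+\alpha)^{O(k^2\alpha)}$ in total, and all other work is polynomial.
\end{proof}

\section{Conclusion and future work}
\label{sec:conc}

The two ends of the interval $\nu\le\tau\le2\nu$ behave differently. Scheduling in two slots is NP-hard when $\tau=\nu$, whereas scheduling in $k$ slots is fixed-parameter tractable with respect to $k+(2\nu-\tau)$. Our single-exponential running time uses both randomness and a given bound on the parameter. For fixed $k$, dispensing with both cost us a logarithmic factor in the exponent.

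\begin{question}
Can $\nu_2(G)$ be computed deterministically in time $2^{O(\rho(G))}\cdot\poly$, without a given bound on $\rho(G)$?
\end{question}

Our kernel has $O(r^2)$ vertices for fixed $k$, and we do not know whether $O(r)$ vertices suffice. There is also a factor $\log k$ between the exponents in Theorem~\ref{thm:random} and Proposition~\ref{prop:tight}(a).

\begin{question}
Does a uniformly random assignment of tasks to $k$ slots always contain a maximum schedule with probability $e^{-O(k^2\alpha(G))}$?
\end{question}

\end{document}
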